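# Ultimately Risk-Neutral Policies in Discounted Risk-Sensitive Control of Partially Observed Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an optimal controller for a finite, partially observed Markov Decision Process (MDP), under the discounted risk-averse exponential criterion, eventually applies the stationary risk-neutral rule to its information state. We fix an arbitrary model with $m\ge2$ controls and discount factor $\beta$, and attach a price to each control. If $\beta<1/2$, the answer is yes, after a random time with exponential tails, for all price vectors outside a set of Hausdorff dimension at most $m-1+\log 2/\log(1/\beta)$. This bound is attained. If $\beta\ge1/2$, the property can fail on a set of positive measure. For arbitrary $\beta$ and prices of period $L$, the corresponding property holds in every model for almost every price schedule if and only if $\beta^L<1/2$. For machine replacement problems it holds at every discount factor, outside a set of repair costs of dimension zero.

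**Key Words:** Stochastic Control, Risk-Sensitive Control, Partial Observations, Ultimate Stationarity, Markov Decision Processes

## 1 Introduction

A risk-sensitive controller minimizes the expected exponential of its total cost. When costs are discounted, a controller with risk parameter $\gamma$ faces, at time $k$, a problem with risk parameter $\gamma\beta^k$. Optimal policies therefore depend on time. Since $\gamma\beta^k\to0$, one may hope that this dependence is transient, and that the controller eventually makes exactly the risk-neutral decisions.

For fully observed finite MDPs this hope is justified. The criterion goes back to [HM72], and its discounted dynamic programming equations are studied in [CS87]. By a theorem of [Jaq76], some optimal policy is *ultimately stationary*: after finitely many steps it uses a single decision rule, and that rule is risk-neutral optimal. A new proof and stability results are given in [BPS26]. These arguments use the finiteness of the set of decision rules.

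With partial observations, the state is replaced by an exponentially weighted conditional distribution; see [Whi81], [BJ97], and [FGM97]. The discounted infinite horizon equation for this information state is derived in [CM99], where the lack of stationary optimal policies motivates a change of criterion. Optimal non-stationary policies for general spaces and utilities are constructed in [BR17]. We know of no counterpart of the theorem of [Jaq76] in this setting. The difficulty is that the information state ranges over a continuum, and the controller may itself steer it toward a point where two controls are equally good.

Ties in optimization problems are often removed by perturbing the costs. Examples are the isolation lemma of [MVV87] and the winner gap estimates of [BV06]. The role of small action gaps in MDPs is discussed in [Far11]. Attaching a price to a control is the device of [Whi88]. It is known in that literature that, for $\beta<1/2$, the immediate effect of a price outweighs all its later effects (see e.g. [AM22]). We use these ideas, but we need to isolate infinitely many decisions, along a trajectory that depends on the prices, with only finitely many prices. A union bound over control sequences does this only for $\beta<1/m$.

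In this paper, we prove a sequential isolation lemma in which the number $m^k$ of control sequences is replaced, up to arbitrarily small losses in the exponents, by $2^k$. Together with a two-state example, it determines the largest possible Hausdorff dimension of the set of prices at which ultimate risk-neutrality fails. Over all finite models with $m$ controls, this dimension is

$$m-1+\min\Big\{1,\frac{\log 2}{\log(1/\beta)}\Big\}.$$

No assumption is made on the transition or observation matrices.

We then treat every discount factor by allowing prices of period $L$. The exceptional set is null in every model exactly when $\beta^L<1/2$, that is, when the period exceeds the half-life of the discount. We also show that the random time in these results cannot in general be replaced by a deterministic one, and that machine replacement problems need no restriction on $\beta$.

## 2 Risk-Sensitive Control and Action Gaps

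A *model* consists of finite state, control, and observation spaces $X$, $U$, $Y$ with $m=|U|\ge2$, transition matrices $P(u)$, observation probabilities $Q_{xy}(u)=\Pr(y_{k+1}=y\mid x_{k+1}=x,u_k=u)$, an initial distribution $\pi_0$, and real costs $c(x,u)$. We fix $0<\beta<1$ and $\gamma>0$, and put $H=1/(1-\beta)$. Norms are maximum norms unless indicated, and $\dim$ is Hausdorff dimension.

A *price schedule* of period $L$ is a vector $r=(r_{u,i})\in\mathbb R^d$, $d=mL$, whose second index is read modulo $L$. The case $L=1$ is that of stationary costs. The cost remaining at time $k$ is

$$C_k=\sum_{i\ge k}\beta^{i-k}\,[c(x_i,u_i)+r_{u_i,i}].$$

The objective is to minimize $\gamma^{-1}\log E^{\mu,\pi_0}[\exp(\gamma C_0)]$ over deterministic non-anticipative policies $\mu$. Randomization does not lower this objective.

For a history $h=(u_0,y_1,\dots,u_{k-1},y_k)$ of length $|h|=k$, let $p(h)$ be the probability of its observations when its controls are applied. We consider only histories with $p(h)>0$. Let $\pi_h$ be the conditional distribution of $x_k$. The normalized information state $b_h$ starts at $\pi_0$ and satisfies

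$$b_{h,u,y}(x')\ \propto\ \sum_x b_h(x)\exp(\gamma\beta^kc(x,u))\,P_{xx'}(u)\,Q_{x'y}(u). \tag{1}$$

Prices cancel in the normalization, so $b_h$ does not depend on $r$. The total exponent along a state trajectory has absolute value at most $\gamma H\|c\|$. Hence

$$b_h\ge \exp(-2\gamma H\|c\|)\,\pi_h. \tag{2}$$

For a policy $\mu$ used after $h$, put $g=\gamma\beta^k$ and

$$J_h(\mu,r)=\frac1g\log E^{\mu,b_h}[\exp(gC_k)].$$

Let $q_h(u,r)$ be the minimum of $J_h(\mu,r)$ over policies beginning with $u$, and let $V_h(r)=\min_uq_h(u,r)$. The minima exist because $J_h$ is continuous on the compact product space of policies. Define $q_h^0(u,r)$ in the same way, with $E^{\mu,b_h}[C_k]$ in place of $J_h$. It depends on $h$ only through $b_h$ and $k\bmod L$, and minimizing it is the risk-neutral optimal rule.

Suppose that $h'$ extends $h$ by $j$ steps and is consistent with $\mu$. Conditioning on the state at $h'$ gives

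$$E^{\mu,b_h}[\exp(gC_k)1_{h'}]=a\,\exp(g\beta^jJ_{h'}(\mu,r)), \tag{3}$$

where $a>0$ does not depend on what $\mu$ does from $h'$ on. Thus an optimal policy remains optimal after every history it reaches, and there it selects a minimizer of $q_h$.

Given an optimal policy, call time $k$ a *departure* if $u_k$ is not the unique minimizer of $q^0_h(\cdot,r)$ at the current history. Let $T\le\infty$ be the first time from which there are no more departures. The policy is *ultimately risk-neutral* if $T<\infty$ almost surely. It would be too weak to ask only that $u_k$ eventually be some fixed function of $b_h$, since $b_h$ may determine $k$.

For $0<\lambda<1$, define the exceptional sets

$$\mathcal E_\lambda=\{r:\ \Pr(T>k)=O(\lambda^k)\text{ fails for some optimal policy}\},\qquad \mathcal E=\bigcap_{\lambda<1}\mathcal E_\lambda .$$

These depend on the model, $\beta$, and $\gamma$. For $r\notin\mathcal E$, every optimal policy is ultimately risk-neutral and $T$ has an exponential tail.

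We compare different prices on one probability space. Let $\omega$ consist of $x_0$ and, for each $(k,x,u)$, independent samples from row $x$ of $P(u)$ and of $Q(u)$. Given $\omega$, each finite control sequence determines a history.

The *gap* at $h$ is the difference between the two smallest of the $m$ numbers $q_h(u,r)$. For $\delta\ge0$, follow the unique minimizing control as long as the gap exceeds $\delta$, and let $\tau(r,\delta)$ be the first time at which the gap is at most $\delta$. All optimal policies agree before this time. Put

$$\psi_k(r,\delta)=\Pr(\tau(r,\delta)\le k).$$

Each $q_h(u,\cdot)$ is $H$-Lipschitz. Consequently,

$$\tau(r,\delta+2H\|r-r'\|)>k\ \Longrightarrow\ \tau(r',\delta)>k,\text{ with the same controls }u_0,\dots,u_k. \tag{4}$$

**Lemma 1 (Departures Require Small Gaps).** For each unit cube $B\subset\mathbb R^d$ there is a constant $K_B$ with the following property. For $r\in B$ and any optimal policy, the probability of a departure at time $k$ is at most $\psi_k(r,K_B\beta^k)$.

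*Proof.* Hoeffding's lemma [Hoe63] states that a random variable $C$ confined to an interval of length $D$ satisfies $0\le g^{-1}\log E[\exp(gC)]-E[C]\le gD^2/8$. Therefore, for a suitable $K_B$,

$$0\le q_h(u,r)-q^0_h(u,r)\le K_B\beta^{|h|},\qquad r\in B.$$

At a departure, some $v\ne u_k$ satisfies

$$q_h^0(v,r)\le q_h^0(u_k,r)\le q_h(u_k,r)\le q_h(v,r)\le q_h^0(v,r)+K_B\beta^k. \tag{5}$$

The gap is then at most $K_B\beta^k$, so $\tau(r,K_B\beta^k)\le k$. □

**Lemma 2 (From Gaps to Dimension).** Let $\alpha\ge1$. Suppose that for every unit cube $B$ and $0<\epsilon<1$ there is a constant $K$ such that

$$\int_B\psi_k(r,\delta)\,dr\le K(\alpha+\epsilon)^k\delta^{1-\epsilon},\qquad k\ge0,\ 0<\delta\le1. \tag{6}$$

Then

$$\dim\mathcal E_\lambda\le d-1+\frac{\log(\alpha/\lambda)}{\log(1/\beta)},\qquad \dim\mathcal E\le d-1+\frac{\log\alpha}{\log(1/\beta)}.$$

*Proof.* At stage $k$, divide $B$ into cubes of side $1/\lceil\beta^{-k}\rceil$. Mark those containing a point with $\psi_k(r,K_B\beta^k)>\lambda^k$. By (4), $\psi_k(\cdot,(K_B+2H)\beta^k)>\lambda^k$ throughout a marked cube. By (6), the number of marked cubes is

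$$O\big((\alpha+\epsilon)^k\lambda^{-k}\beta^{-k(d-1+\epsilon)}\big).$$

By Lemma 1, each point of $\mathcal E_\lambda\cap B$ lies in a marked cube at infinitely many stages. The sum of the $t$th powers of the diameters of all marked cubes converges when

$$t>d-1+\epsilon+\frac{\log((\alpha+\epsilon)/\lambda)}{\log(1/\beta)}.$$

For such $t$, the $t$-dimensional Hausdorff measure of $\mathcal E_\lambda\cap B$ is zero. Let $\epsilon\to0$ and take a countable union over $B$ to obtain the first bound. Let $\lambda\to1$ to obtain the second. □

Departures have been defined at the information state $b_h$. For rapidly mixing models they may be defined at the conditional distribution $\pi_h$ instead. Suppose that every $P(u)$ is strictly positive and contracts Hilbert's projective metric by a factor $\rho<\beta$ (see [Bir57]). Multiplication by a nonnegative diagonal matrix does not expand this metric. By (1), the distance $\eta_k$ between $b_h$ and $\pi_h$ satisfies $\eta_0=0$ and

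$$\eta_{k+1}\le\rho\,(\eta_k+2\gamma\beta^k\|c\|).$$

Thus $\|b_h-\pi_h\|_1\le\exp(\eta_k)-1=O(\beta^k)$, uniformly in $h$. Risk-neutral values are Lipschitz in the initial distribution, so Lemmas 1 and 2 remain true with a larger $K_B$. For such models, Theorems 1 and 2 below therefore also hold for the risk-neutral rule applied to the ordinary Bayes filter.

## 3 Stationary Prices

Let $L=1$. For $\beta<1/2$, a fixed history has gap at most $\delta$ on a set of prices of volume $O(\delta)$ in each unit cube. Summing over control sequences gives $O(m^k\delta)$.

The next lemma improves this count. A choice among $j+1$ nearly equal controls multiplies the number of sequences by at most $j+1\le2^j$, but it also confines the prices in $j$ directions. Binary choices are therefore the worst case. We write $|F|$ for the volume of a set $F$ of prices.

**Lemma 3 (Sequential Isolation).** Let $\Lambda\ge1$. For each finite word $w$ over $U$, let $q_w:\mathbb R^m\to\mathbb R^m$ satisfy

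$$\Lambda^{-1}\|r-r'\|\le\|q_w(r)-q_w(r')\|\le\Lambda\|r-r'\|. \tag{7}$$

Given $r$, let $u_i$ be the index of the smallest coordinate of $q_{u_0\cdots u_{i-1}}(r)$, with ties broken in a fixed order. Let $G$ be the set of $r$ in a unit cube $B$ for which the two smallest coordinates differ by at most $\delta$ at some time $i\le k$. Then, for $0<\epsilon<1$ and $0<\delta\le1$,

$$|G|\le K(k+1)^K\,2^k\,\delta^{1-\epsilon},$$

where $K$ depends only on $m$, $\Lambda$, and $\epsilon$.

*Proof.* It suffices to treat $\delta=2^{-n}$ with $n\ge1$. An *$a$-cube* is a dyadic subcube of $B$ of side $2^{-a}$. Call a control *$a$-active* if its coordinate exceeds the smallest one by at most $2\Lambda2^{-a}$. We use two facts.

(i) Suppose $r$ and $r'$ lie in one $a$-cube and generate the same word of length $i$. Then the control chosen by $r'$ at time $i$ is $a$-active for $r$. This follows from the upper bound in (7).

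(ii) Fix a word $w$, an $a$-cube $I$, and $a''\ge a$. The points at which $q_w$ has at least $j+1$ controls that are $a''$-active meet at most a fraction $K_02^{-j(a''-a)}$ of the $a''$-cubes in $I$. Here $K_0\ge1$ depends only on $m$ and $\Lambda$.

To see (ii), note that $q_w(I)$ lies in a cube of side $\Lambda2^{-a}$. The part of that cube where some $j+1$ coordinates agree to within $2\Lambda2^{-a''}$ is covered by $O(2^{(m-j)(a''-a)})$ cubes of side $2^{-a''}$. By (7), the preimage of each meets a bounded number of $a''$-cubes.

We now assign a pattern to each $r\in G$. For $0\le a\le n$, let $t(a)$ be the first time at which at least two controls are $a$-active. Then $t(a)$ is nondecreasing and $t(n)\le k$. Let $M(a,t)$ be the largest number of $a$-active controls at any one time $i\le t$. Fix an integer $N\ge2/\epsilon$, and put

$$\ell_j=N^j\lceil n/N^m\rceil,\qquad 0\le j\le m-1.$$

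Start with $a'=n$. While $a'\ge\ell_{m-1}$, take the least $j\in\{1,\dots,m-1\}$ such that $M(a'-\ell_j,t(a'))\le j+1$. One exists, since $j=m-1$ qualifies. Set $a=a'-\ell_j$ and $a''=a'-\ell_{j-1}$. Then

$$M(a,t(a'))\le j+1\le M(a'',t(a')),\qquad a''-a=(1-1/N)(a'-a). \tag{8}$$

The second inequality follows from the minimality of $j$ when $j\ge2$, and from the definition of $t(a')$ when $j=1$. Call $[a,a']$ a *window*, replace $a'$ by $a$, and repeat.

There are at most $n/\ell_1\le N^{m-1}$ windows. They fill an interval $[a_*,n]$ with $a_*<\ell_{m-1}\le n/N+N^{m-1}$. The *pattern* of $r$ is the list of triples $(j,t(a),t(a'))$ for its windows. It determines the windows, and the number of patterns is at most $(1+m(k+1)^2)^{N^{m-1}}$.

Let $F\subset G$ be the set of points with a given pattern. Fix one of its windows, write $t=t(a)$ and $t'=t(a')$, and let $I$ be an $a$-cube meeting $F$. By (i), all points of $F\cap I$ generate the same word of length $t$. By (i) and (8), they generate at most $(j+1)^{i-t}$ words of each length $i\in[t,t']$. This gives at most $2(j+1)^{t'-t}$ words in total.

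By (8), each point of $F\cap I$ has at least $j+1$ controls that are $a''$-active at some time $i\le t'$. These controls are also $a$-active, so $i\ge t$. Applying (ii) to each of the words just counted, we find that the fraction of $a''$-cubes in $I$ that meet $F$ is at most

$$2K_0(j+1)^{t'-t}2^{-j(a''-a)}\le2K_0z^j,\qquad z=2^{(t'-t)-(a''-a)}.$$

The same bound holds for the fraction of $a'$-cubes. A fraction is at most one, so it is at most $2K_0z$ whether $z\le1$ or $z>1$.

Multiply these bounds over the windows. The increments $t'-t$ sum to at most $k$. By (8),

$$|F|\le(2K_0)^{N^{m-1}}\,2^k\,2^{-(1-1/N)(n-a_*)}\le(4K_0)^{N^{m-1}}\,2^k\,\delta^{1-2/N}.$$

Summing over patterns completes the proof. □

**Theorem 1 (Ultimate Risk-Neutrality, Stationary Prices).** Let $L=1$ and $\beta<1/2$. For every model and every $\gamma>0$,

$$\dim\mathcal E\le m-1+\frac{\log2}{\log(1/\beta)}<m. \tag{9}$$

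Moreover, for almost every $r$, every optimal policy satisfies $\Pr(T>k)=O(\lambda^k)$ for all $\lambda>2\beta$.

*Proof.* Put $\kappa=\beta/(1-\beta)<1$. Changing $r$ to $r'$ changes the cost incurred after the first step by at most $\kappa\|r-r'\|$ on every trajectory. Thus $q_h(u,r)-r_u$ is $\kappa$-Lipschitz in $r$. It follows that $r\mapsto q_h(\cdot,r)$ satisfies (7) with $\Lambda=1/(1-\kappa)$.

For fixed $\omega$, each word determines a history. With these maps, the set $G$ of Lemma 3 is $\{r\in B:\tau(r,\delta)\le k\}$. Integrating over $\omega$ gives (6) with $\alpha=2$. Lemma 2 yields (9), and shows that $\mathcal E_\lambda$ is null for $2\beta<\lambda<1$. Take a sequence of such $\lambda$ decreasing to $2\beta$. □

## 4 Periodic Prices

For $\beta\ge1/2$, the growth rate $2^k$ is too large for Lemma 2 to give a null set. With periodic prices, a different argument is available. Each near-tie contributes curvature to the value function, viewed as a function of the prices. The curvature created from time $k$ on can be bounded by the size of the decision boundaries already present before time $k$. This gives an inequality that can be iterated, as in the hole-filling method of [Wid71].

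**Theorem 2 (Ultimate Risk-Neutrality, Periodic Prices).** Suppose that $\beta^L<1/2$. For every model and every $\gamma>0$, we have $\dim\mathcal E<mL$. In particular, for almost every price schedule, every optimal policy is ultimately risk-neutral and $T$ has an exponential tail.

*Proof.* Put $\kappa=\beta^L/(1-\beta^L)<1$, and let $e_{u,i}$ denote the coordinate vectors of $\mathbb R^d$. Suppose we add $se_{u,|h|}$ to the prices, with $s\ge0$. On every trajectory from $h$, the remaining cost rises by at least $s$ if the first control is $u$, and by at most $\kappa s$ otherwise. Hence

$$q_h(u,\cdot)-q_h(v,\cdot)\text{ increases at rate at least }1-\kappa\text{ along }e_{u,|h|},\qquad v\ne u. \tag{10}$$

Fix a unit cube $B$ and $0<\delta\le1$, and write $\phi_k(\delta)=\int_B\psi_k(r,\delta)\,dr$. The constants $K_1,K_2,\dots$ below do not depend on $B$, $k$, or $\delta$. Put

$$s=\frac{2\delta}{1-\kappa},\qquad A=1+\frac{4H}{1-\kappa},$$

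so that $A\delta=\delta+2Hs$.

*Step 1: changing the gap threshold.* We claim that

$$\phi_k(A\delta)\le K_1(\phi_k(\delta)+\delta). \tag{11}$$

Fix $\omega$, and suppose that $\tau(r,A\delta)\le k$. Let $h$ be the history at that time, let $u$ be a minimizer there, and put $e=e_{u,|h|}$. By (10), $u$ is not a minimizer at $h$ for the prices $r+Ase$.

Let $N=\lceil4AH/(1-\kappa)\rceil$ and $r^j=r+(j/N)Ase$ for $0\le j\le N$. Consecutive points are within $\delta/(2H)$ of each other. If $\tau(r^j,\delta)>k$ for every $j$, then by (4) all these prices generate the same controls up to time $k$. In particular, $r^N$ reaches $h$ and selects $u$, a contradiction. Therefore

$$\psi_k(r,A\delta)\le\sum_e\sum_{j=0}^N\psi_k(r+(j/N)Ase,\delta).$$

Since $0\le\psi_k\le1$, each translation changes the integral over $B$ by at most $As$. This proves (11).

*Step 2: near-ties create curvature.* Choose $k_0\ge1$, depending on $B$, so that $g=\gamma\beta^k\le1$ and $g|C_k|\le1$ for all $k\ge k_0$ and all prices within $2/(1-\kappa)$ of $B$. Fix $k\ge k_0$.

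For $|h|=k$, let $B_h$ be the set of $r\in B$ such that, at each proper prefix of $h$, the gap exceeds $\delta$ and $h$ uses the minimizing control. Fix $r\in B_h$, and let $\mu$ minimize $J_h(\cdot,r)$. Consider the extensions $h'$ of $h$, possibly including $h$ itself, at which $\tau=\tau(r,\delta)$ occurs. These are disjoint events. Let $\mathcal H_e$ consist of those with $e_{\mu(h'),|h'|}=e$.

Fix $e$. Define $\nu$ to agree with $\mu$, except that at each $h'\in\mathcal H_e$ it switches to the best continuation, for prices $r$, whose first control differs from $\mu(h')$. Then $J_{h'}(\nu,r)\le J_{h'}(\mu,r)+\delta$. By the trajectory bounds preceding (10),

$$J_{h'}(\nu,r+se)\le J_{h'}(\mu,r+se)+\delta-(1-\kappa)s=J_{h'}(\mu,r+se)-\delta.$$

At prices $r+se$, the share of $h'$ in $E^{\mu,b_h}[\exp(gC_k)]$ is at least $\exp(-2-2\gamma H\|c\|)\,p(h')/p(h)$. This follows from (2) and the choice of $k_0$. By (3), switching to $\nu$ multiplies the contribution of $h'$ by at most $\exp(-g\beta^{|h'|-k}\delta)$. We use $\log(1-x)\le-x$, and $1-\exp(-x)\ge x/2$ on $[0,1]$, to obtain

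$$V_h(r+se)\le J_h(\mu,r+se)-\frac{\delta}{K_2}\sum_{h'\in\mathcal H_e}\frac{p(h')}{p(h)}\beta^{|h'|-k}.$$

We also have $V_h(r-se)\le J_h(\mu,r-se)$. The second derivative of $J_h(\mu,\cdot)$ along $e$ is $g$ times a variance of a random variable with values in $[0,H]$. Hence

$$J_h(\mu,r+se)+J_h(\mu,r-se)\le2V_h(r)+H^2s^2.$$

Combine these inequalities, and sum over $e$ and $h$. With the convention $\beta^\infty=0$, we get

$$\frac{\delta}{K_2}E[\beta^{\tau-k}1_{\tau\ge k}]\le dH^2s^2+\sum_e\sum_{|h|=k}p(h)1_{B_h}(r)\,[2V_h(r)-V_h(r+se)-V_h(r-se)]. \tag{12}$$

*Step 3: earlier boundaries bound the curvature.* For fixed $h$ and $e$, put $D(r)=V_h(r)-V_h(r-se)$, so that $|D|\le Hs$. The bracket in (12) is $D(r)-D(r+se)$. Its integral over $B_h$ is

$$\int_{B_h}D-\int_{B_h+se}D\ \le\ 2Hs\,\big|\{r\in B_h:r+se\notin B_h\}\big|.$$

By (4), for $r\in B$,

$$\sum_{|h|=k}p(h)\,1\{r\in B_h,\ r+se\notin B_h\}\le1\{r+se\notin B\}+\psi_{k-1}(r,A\delta).$$

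Integrating (12) over $B$ and using (11), we obtain

$$\int_BE[\beta^{\tau-k}1_{\tau\ge k}]\,dr\le K_3(\phi_{k-1}(\delta)+\delta). \tag{13}$$

*Step 4: iteration.* Put $a_i=\beta^i(\phi_i(\delta)+\delta)$ and $S_k=\sum_{i\ge k}a_i$. We have the identity

$$\sum_{i\ge k}\beta^{i-k}\psi_i(r,\delta)=H\psi_{k-1}(r,\delta)+H\,E[\beta^{\tau-k}1_{\tau\ge k}].$$

Together with (13), it gives

$$S_k\le K_4a_{k-1}=K_4(S_{k-1}-S_k),\qquad k\ge k_0.$$

Thus $S_k\le\theta S_{k-1}$, where $\theta=\max\{\beta,K_4/(1+K_4)\}<1$ does not depend on $B$ or $\delta$.

There are finitely many histories of length less than $k_0$. By (10), each has gap at most $\delta$ on a subset of $B$ of volume $O(\delta)$. So $S_{k_0}\le K_4a_{k_0-1}=O(\delta)$. We conclude that

$$\phi_k(\delta)\le K(\theta/\beta)^k\delta,\qquad k\ge0,$$

where $K$ may depend on $B$ but not on $k$ or $\delta$. Lemma 2 applies with $\alpha=\theta/\beta<1/\beta$, and gives $\dim\mathcal E<d$. □

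For example, when $\beta=0.9$ it is enough that the prices have period seven.

## 5 Examples

### 5.1 Hedging Against an Unknown State

A risk-averse controller who does not know the state may want a precise discounted mixture of two controls. It can obtain the mixture by using the digits of an expansion in powers of the discount factor as its controls. This kind of time-sharing is familiar from repeated games [Sor86]. Here it drives the information state toward a risk-neutral indifference point at exactly the rate at which risk-sensitivity decays.

**Theorem 3 (Sharpness).** For every $m\ge2$ there is a two-state model with the following property. For all $\beta$, $\gamma>0$, and $L$, there is a set of price schedules of dimension

$$mL-1+\min\Big\{1,\frac{\log2}{L\log(1/\beta)}\Big\} \tag{14}$$

on which every optimal policy infinitely often uses a control that is strictly suboptimal for $q_h^0$. If $\beta^L\ge1/2$, this set has positive Lebesgue measure.

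*Proof.* Let $X=\{0,1\}$, $U=\{0,\dots,m-1\}$, $|Y|=1$, $P(u)=I$, and $\pi_0=(1/2,1/2)$. Set $c(0,u)=0$ for all $u$, $c(1,1)=2$, and $c(1,u)=1$ for $u\ne1$.

Consider the open set of prices on which $\Delta=r_{0,0}-r_{1,0}$ lies in $(0,1)$, and $r_{u,i}>r_{1,i}+1$ whenever $u\ne1$ and $(u,i)\ne(0,0)$. Each of the latter choices costs more than control 1 in both states. An optimal policy therefore uses 0 or 1 at multiples of $L$, and 1 at all other times.

Put $n=\sum_j\beta^{Lj}u_{Lj}$ and $a=2H-1/(1-\beta^L)$. The total cost in state $x$ is a common constant plus $x(a+n)-\Delta n$. The controller thus minimizes

$$\exp(-\gamma\Delta n)\,[1+\exp(\gamma(a+n))].$$

This function is strictly convex in $n$. Its minimizer $n^*$ over the reals is given by

$$\exp(\gamma(a+n^*))=\frac{\Delta}{1-\Delta}. \tag{15}$$

The attainable values of $n$ form a set $\mathcal N=\beta^L\mathcal N\cup(1+\beta^L\mathcal N)$. It is an interval if $\beta^L\ge1/2$, and otherwise a Cantor set of dimension $\log2/(L\log(1/\beta))$; see e.g. [Fal14]. Obtain $\mathcal N'$ by deleting the countably many values of digit sequences with finitely many zeros.

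If $n^*\in\mathcal N'$, every optimal policy has $n=n^*$, and so uses control 0 infinitely often. At every time $k$, by (1) and (15),

$$\frac{b_h(1)}{b_h(0)}=\exp\Big(\gamma\sum_{i<k}\beta^ic(1,u_i)\Big)<\exp(\gamma(a+n^*))=\frac{\Delta}{1-\Delta}.$$

Hence $b_h(1)<\Delta$. The risk-neutral rule in this model minimizes the immediate expected cost. At multiples of $L$, the expected cost of control 1 minus that of control 0 is $b_h(1)-\Delta<0$. Every use of control 0 is therefore strictly suboptimal for $q_h^0$.

Finally, $\Delta\mapsto n^*$ is a diffeomorphism from $(0,1)$ onto $\mathbb R$. The set of prices with $n^*\in\mathcal N'$ is thus a diffeomorphic image of the product of $\mathcal N'$ with an open subset of $\mathbb R^{mL-1}$. This gives (14), and positive measure when $\mathcal N$ is an interval. □

Thus (9) is attained, and the condition $\beta^L<1/2$ in Theorem 2 is necessary.

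When $L=1$, $m=2$, and $\beta\ge1/2$, the failure does not depend on the particular costs chosen. Absorb the prices into $c$, and put $f_x=c(x,1)-c(x,0)$. Suppose only that $f_0<0<f_1$ and that $c(1,u)>c(0,u)$ for both $u$. The expected exponential is again strictly convex in $n$, and its minimizer $n^*$ is a nonconstant analytic function of $c$.

If $n^*\in\mathcal N'$, then $b_h(1)$ increases strictly along an optimal policy. By the first order condition, its limit $b$ satisfies $(1-b)f_0+bf_1=0$. The risk-neutral rule therefore always selects 1, while the optimal policy selects 0 infinitely often. Ultimate risk-neutrality thus fails for almost every cost in a nonempty open subset of $\mathbb R^{X\times U}$.

### 5.2 No Deterministic Bound

In [Jaq76], the policy becomes stationary at a deterministic time. With partial observations this can fail on an open set of prices, for every $\beta$ and $\gamma>0$.

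Let $L=1$ and $U=\{0,1\}$, and fix an integer $N>1/\beta$. There is an absorbing state, and there are states $(z,y)$ with $z\in\{0,1\}$ and $y\in\{0,\dots,N-1,*\}$. Only $z$ is hidden. The initial state is $(0,0)$, and the dynamics do not depend on the controls.

From $(z,y)$ with $y\ne*$, the system moves to $(z,*)$ with probability $1/2$. Otherwise it draws a uniform digit $y'$, and sets $z'=1$ with probability $(y'+z)/N$. From $(z,*)$ it is absorbed. All costs vanish except $c((1,*),1)=1$. Let $\Delta=r_0-r_1\in(0,1)$.

Suppose that $*$ is observed at time $k$. No state-dependent cost has yet been incurred, so $b_h=\pi_h$. The probability $b$ that $z=1$ takes each value $j/N^{k-1}$, $0\le j<N^{k-1}$, with positive probability. With $g=\gamma\beta^k$, the risk-neutral rule selects 1 and the risk-sensitive controller selects 0 whenever

$$\frac{\exp(g\Delta)-1}{\exp(g)-1}<b<\Delta.$$

The length of this interval is asymptotic to $\gamma\beta^k\Delta(1-\Delta)/2$, which eventually exceeds the spacing $N^{1-k}$. A departure therefore has positive probability at every sufficiently large time.

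### 5.3 Machine Replacement

We now consider the benchmark of [FGM97] and [CM99], allowing any finite number of machine states and any sensor. Let $L=1$ and $U=\{0,1\}$, where 0 means keep and 1 means repair. Repair resets the machine, so the rows of $P(1)$ are equal. Its cost $R$ does not depend on the state, so we take $c(x,1)=0$ and $r=(0,R)$.

**Theorem 4 (Machine Replacement).** For every such model, every $0<\beta<1$, and every $\gamma>0$, the set of $R$ with $(0,R)\in\mathcal E$ has dimension zero. For almost every $R$, every optimal policy satisfies $\Pr(T>k)=O(\lambda^k)$ for all $\lambda>\beta$.

*Proof.* The risk-neutral cost of repairing now and continuing optimally is a number $W(R)$ that does not depend on the distribution $b$ of the state. It increases at rate at least one in $R$. The corresponding cost of keeping is

$$\min_\sigma E^b\Big[\sum_{i<\sigma}\beta^ic(x_i,0)+\beta^\sigma W(R)\Big],$$

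where $1\le\sigma\le\infty$ ranges over stopping times of the observations. Its increments in $R$ are at most $\beta$ times those of $W$. The difference $f(b,R)$ between the two costs therefore increases at rate at least $1-\beta$.

Restrict $R$ to a unit interval. By (5), a departure at time $k$ requires $|f(b_h,R)|\le K\beta^k$. For a given $b_h$, this confines $R$ to an interval of length $O(\beta^k)$.

In constructing $\omega$, use a single sample at each time for all rows of $P(1)$. Given $\omega$, the information state at time $k$ then depends on the controls only through the time of the last repair, if any. It takes at most $k+1$ values, none of which depends on $R$.

Divide the unit interval into $\lceil\beta^{-k}\rceil$ equal parts. For each $\omega$, only $O(k+1)$ parts contain an $R$ with $|f(b_h,R)|\le K\beta^k$ for one of these values. Hence only $O((k+1)\lambda^{-k})$ parts do so with probability greater than $\lambda^k$. The covering argument of Lemma 2 gives

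$$\dim\{R:(0,R)\in\mathcal E_\lambda\}\le\frac{\log(1/\lambda)}{\log(1/\beta)}.$$

This bound is less than one for $\lambda>\beta$, and tends to zero as $\lambda\to1$. □

## 6 Conclusions

Ultimate stationarity of discounted risk-averse policies extends to partial observations with two qualifications: the switching time is random, and there is an exceptional set of prices. This set is null in every finite model exactly when $\beta^L<1/2$. For stationary prices, its largest possible dimension is $m-1+\min\{1,\log2/\log(1/\beta)\}$, and two hidden states suffice to attain it.

Two questions remain open. For $L>1$ and $\beta^L<1/2$, we have not determined whether the lower bound (14) is also an upper bound. For stationary costs and $\beta\ge1/2$, the counterexample relies on a hidden state that never changes, and we do not know whether ultimate risk-neutrality holds for almost every model with strictly positive transition matrices.
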